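# The size of branch and bound trees with surrogate upper bound sets for random multi-objective binary knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines how many nodes a multi-objective branch and bound needs on random binary knapsack instances, as a function of the upper bound set it uses. The numbers $p\ge2$ of objectives and $m$ of dimensions are fixed. The profits and weights of the $n$ items are independent and uniform on $[0,1]$, and all capacities are close to $bn$ for a constant $b\in(0,1/2)$. When nodes are evaluated by the tightest convex bound set derived from $k\le m$ surrogate constraints, the smallest variable-branching tree has $n^{2(p-1)+m-k+o(1)}$ leaves with high probability. Here $k=0$ stands for the linear relaxation, $k=1$ for the optimal convex surrogate upper bound set of Cerqueus, Przybylski and Gandibleux, and $k=m$ for the convex hull of the feasible outcomes. In the bi-objective bi-dimensional case, the three exponents are 4, 3 and 2. The lower bound holds for every choice of branching variables and multipliers, even if the nondominated set is known in advance. It rests on a rounding theorem governed by the entropy of the free variables.

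*Keywords:* multiple objective programming, binary knapsack problem, surrogate relaxation, bound sets, branch and bound, probabilistic analysis.

## 1. Introduction

### 1.1. Problem formulation and random instances

Let $C$ be a $p\times n$ matrix of profits, $W$ an $m\times n$ matrix of weights and $\omega\in\mathbb R^m$ a vector of capacities. The multi-objective multi-dimensional binary knapsack problem is
$$\max\{Cx:\ Wx\le\omega,\ x\in\{0,1\}^n\}.\qquad(pOmDKP)$$
Inequalities between vectors are componentwise. We write $Y$ for the set of feasible outcomes $Cx$, $Y_N$ for its nondominated points, and $D=Y-\mathbb R^p_+$ for the dominated region.

In a *random instance*, the entries of $C$ and $W$ are independent and uniform on $[0,1]$. The numbers $p\ge2$ and $m\ge1$ are fixed and $n$ grows. The capacities may depend on the items. In particular, each may be half of the total weight in its dimension, which gives the real-valued counterpart of the benchmark of Zitzler and Thiele (1999). An event holds *with high probability* (w.h.p.) if its probability tends to 1.

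### 1.2. Bound sets and surrogate relaxation

A multi-objective branch and bound discards a node when an upper bound set for it is weakly dominated by known feasible points (Ehrgott and Gandibleux, 2007; Przybylski and Gandibleux, 2017). Common bound sets come from the linear relaxation (Gadegaard et al., 2019) or from the convex hull of the feasible outcomes (Sourd and Spanjaard, 2008).

The surrogate relaxation (Glover, 1975) lies between these two. It replaces the capacity constraints by one non-negative combination of them. Cerqueus et al. (2015) intersect the resulting convex bound sets over all multipliers and obtain the *optimal convex surrogate upper bound set* (OCSUB). They compute it for $(2O2DKP)$ and intend it as the evaluation step of an implicit enumeration. Their work leaves open how much enumeration this bound set saves.

### 1.3. Probabilistic analysis

For one objective, Lueker (1982) and Dyer and Frieze (1989) bounded the integrality gap of random instances by $O(\log^2n/n)$. Dey et al. (2023) deduced that branch and bound with the linear relaxation builds a tree of polynomial size with good probability. Borst et al. (2023) obtained high-probability bounds for other distributions. These are upper bounds whose exponents contain unspecified constants.

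For several objectives, the analysis has concentrated on the size of the output (Röglin and Teng, 2009). Moitra and O'Donnell (2012) proved $\mathbb E|Y_N|=O(n^{2(p-1)})$ when the feasible set is independent of the profits. To our knowledge, no polynomial bound on the tree has been published for multi-objective branch and bound on random instances.

The purpose of this paper is to give matching upper and lower exponents for all the bound sets above. Section 2 states the results. Section 3 associates a random solution with each multiplier, and Section 4 proves a rounding statement and a counting statement. A small tree is built in Section 5, and the lower bound is proved in Section 6.

## 2. Size of the smallest tree

### 2.1. Definition and main result

A *node* $\nu$ is a subcube of $\{0,1\}^n$, obtained by fixing some variables. We identify a bound set with the region it dominates.

**Definition 1.** For a node $\nu$, let
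$$B_0(\nu)=\{Cx:\ x\in\operatorname{conv}\nu,\ Wx\le\omega\}-\mathbb R^p_+,$$
$$B_k(\nu)=\bigcap_{U\in\mathbb R_+^{k\times m}}\Big(\operatorname{conv}\{Cx:\ x\in\nu,\ UWx\le U\omega\}-\mathbb R^p_+\Big),\qquad 1\le k\le m.$$
A *$k$-tree* is a binary tree with root $\{0,1\}^n$, obtained by branching on variables, in which every leaf satisfies $B_k(\nu)\subseteq D$. The least number of leaves of a $k$-tree is denoted by $T_k$.

Thus $B_0$ is the linear bound set and $B_1$ is the OCSUB. The set $B_m$ is the tightest of all convex bound sets. Every run of a variable-branching algorithm that discards nodes by means of $B_k$ produces a $k$-tree, whatever its node selection and primal heuristics.

Put
$$e_k=2(p-1)+m-k.$$

**Theorem 1.** *Fix $p\ge2$, $m\ge1$ and $b\in(0,1/2)$. There is $\delta>0$ such that, for every fixed $\varepsilon>0$, a random instance has w.h.p. the following property. For all capacities with $\max_i|\omega_i-bn|\le\delta n$ and all $k\in\{0,\dots,m\}$,*
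$$n^{e_k-\varepsilon}\le T_k\le n^{e_k+\varepsilon}\qquad\text{and}\qquad n^{2(p-1)-\varepsilon}\le|Y_N|\le n^{2(p-1)+\varepsilon}.$$

The best tree therefore has $n^{m-k+o(1)}$ leaves per nondominated point. The OCSUB gains a factor $n^{1+o(1)}$ over the linear relaxation, and each further surrogate constraint gains the same factor.

**Example 1.** For $(2O2DKP)$ with capacities equal to half of the total weights, take $b=1/4$. There are w.h.p. $n^{2+o(1)}$ nondominated points, and the smallest trees are as follows.

| Bound set | Number of leaves |
|---|---|
| Linear relaxation | $n^{4+o(1)}$ |
| OCSUB | $n^{3+o(1)}$ |
| Convex hull | $n^{2+o(1)}$ |

### 2.2. Certificates

The lower bound holds in a wider model. Put $d=p+m$ and $q=d-1$, so that $e_k=(p-1)+(q-k)$. Let $A$ be the $d\times n$ matrix with $Ax=(Cx,-Wx)$, and put $z(y)=(y,-\omega)$. Then $y\in D$ if and only if $Ax\ge z(y)$ for some $x\in\{0,1\}^n$.

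**Definition 2.** A node $\nu$ *$k$-refutes* $z\in\mathbb R^d$ if there are $f_0,\dots,f_k\in\mathbb R^d_+$ such that no $x\in\nu$ satisfies all the inequalities $f_i\cdot Ax\ge f_i\cdot z$. A *$k$-certificate* is a family $\mathcal L$ of nodes such that, for every $y\notin D$, the cube can be partitioned into members of $\mathcal L$ that $k$-refute $z(y)$.

The leaves of a $k$-tree form a $k$-certificate. Indeed, let $y\notin B_k(\nu)$. If $k=0$, separate $z(y)$ from $A(\operatorname{conv}\nu)-\mathbb R^d_+$. If $k\ge1$, take the $k$ rows of a matrix $U$ whose bound set excludes $y$, and one weighted sum of the objectives that separates $y$ from this set.

**Theorem 2.** *Under the assumptions of Theorem 1, w.h.p., for all capacities as above and all $k\in\{0,\dots,q-1\}$, every $k$-certificate has at least $n^{e_k-\varepsilon}$ members.*

**Remark 1.** Theorem 2 covers objective branching (Stidsen et al., 2014). There, a node also carries a region of objective space, which may be split into regions covering its part outside $D$. Suppose that each leaf $k$-refutes $z(y)$ for all $y\notin D$ in its region. Following one region containing $y$ at each split then gives the required partition. This applies when bounds on the objectives are added to the linear relaxation or merged into the $k$ surrogate constraints.

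The proofs rest on one principle. Setting one linear form of the solution to within $1/n$ costs entropy $\ln n$. Dominating a given point involves $q$ such forms, so the nondominated set lies where fractional solutions have entropy $q\ln n$. A node resists $k$-refutation as long as it retains entropy above $k\ln n$. Branching must therefore remove entropy $(q-k)\ln n$, and it must do so separately in about $n^{p-1}$ regions of objective space.

## 3. Multipliers, cores and entropy

We write $\ell=\ln n$ and assume that $\varepsilon\le1/10$ and that $n$ is large. The norm $|\cdot|$ is Euclidean. Implicit constants may depend on the fixed parameters, but not on $n$ or $\omega$. For each $\varepsilon$ we use finitely many events of high probability, none of which depends on $\omega$. Once established, they are assumed to hold.

### 3.1. Directions and cores

The columns $a_j$ of $A$ are uniform in $Q=[0,1]^p\times[-1,0]^m$.

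**Lemma 1.** *There is a constant $M$, depending only on $d$, such that w.h.p. the number $N(R)$ of columns in any intersection $R$ of at most four open or closed half-spaces satisfies*
$$n\operatorname{vol}(R\cap Q)/M-M\ell\le N(R)\le Mn\operatorname{vol}(R\cap Q)+\ell/10.$$
*Moreover, for fixed $\varepsilon$, $N(R)=O(1)$ whenever $\operatorname{vol}(R\cap Q)\le n^{-1-\varepsilon}$.*

*Proof.* Round unit normals and offsets to a grid of mesh $n^{-3}$. This gives a fixed family of $n^{O(1)}$ sets such that every $R\cap Q$ lies between two members whose volumes differ by at most $n^{-2}$. For a fixed member, $N$ is binomial. If its mean is $\bar N$, then $\Pr(N\ge t)\le(e\bar N/t)^t$ and $\Pr(N\le\bar N/2)\le e^{-\bar N/8}$.

Use the first inequality with $t=M\bar N+\ell/20$ for the upper bound, and with a large constant $t$ for the last assertion. Use the second when $\bar N\ge M\ell$, the lower bound being trivial otherwise. For large $M$, a union bound completes the proof. □

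A *direction* is a vector $\theta=(\lambda,u)\in\mathbb R^p_+\times\mathbb R^m_+$ whose coordinates sum to 1. It combines objective weights $\lambda$ with a surrogate multiplier $u$. Let $\Theta$ be the set of directions with $\sum_i\lambda_i\ge\tau$ and all $u_i\ge\tau$. The constant $\tau>0$ is chosen in Lemma 3.

Let $x^\theta_j=1$ if $\theta\cdot a_j>0$, and $x^\theta_j=0$ otherwise. The *core* and the *core cube* of $\theta$ are
$$J(\theta)=\{j:|\theta\cdot a_j|\le\ell^3/n\},\qquad X(\theta)=\{x\in\{0,1\}^n:\ x_j=x_j^\theta\text{ for }j\notin J(\theta)\}.$$

For $\theta\in\Theta$, the point $a^\theta=\frac12(\|u\|_1\mathbf 1,-\|\lambda\|_1\mathbf 1)$ lies in $\theta^\perp$, and $Q$ contains the ball of radius $\rho=\tau/2$ around it. Hence Lemma 1 gives
$$\Omega(n\min(t,1))-O(\ell)\le\#\{j:|\theta\cdot a_j|\le t\}\le O(nt)+\ell/10.\tag{1}$$
The upper bound holds for every direction. In particular $|J(\theta)|=O(\ell^3)$.

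Let $g_\theta(a)=a-(\theta\cdot a)\mathbf 1$, a projection onto $\theta^\perp\cong\mathbb R^q$. The slices of $Q$ parallel and close to $\theta^\perp$ have $q$-dimensional volume $\Omega(1)$. This gives the following property.

**(I)** For fixed $\theta\in\Theta$, conditionally on all the numbers $\theta\cdot a_j$, the vectors $g_\theta(a_j)$ with $j\in J(\theta)$ are independent and bounded, and have densities $O(1)$.

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ and $r=|\theta-\theta'|>0$.*

*(i) $|A(x^\theta-x^{\theta'})|\ge\Omega(nr)-O(\ell)$.*

*(ii) If $r=\Omega(n^{\varepsilon-1})$, then $|J(\theta)\cap J(\theta')|=O(1)$.*

*Proof.* Write the orthogonal projection of $\theta'$ on $\theta^\perp$ as $r'e$ with $|e|=1$. Both directions have coordinate sum 1, so $r'=\Omega(r)$.

(i) At one of the points $a^\theta\pm\rho e/2$ we have $|\theta'\cdot a|\ge\rho r'/2$. Move this point by at most $\rho/8$ within $\theta^\perp$, and by at most $\rho r'/8$ along the normal, to the side where $\theta\cdot a$ and $\theta'\cdot a$ have opposite signs. The points obtained lie in $Q$, fill a volume $\Omega(r)$, and satisfy $|\theta'\cdot a|\ge\rho r'/4$. By Lemma 1, at least $\Omega(nr)-O(\ell)$ columns satisfy these sign and size conditions. Each contributes $\Omega(r)$ to
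$$(\theta-\theta')\cdot A(x^\theta-x^{\theta'})=\sum_j(\theta\cdot a_j-\theta'\cdot a_j)(x_j^\theta-x_j^{\theta'}),$$
and no term is negative. Divide by $r$.

(ii) The two slabs meet $Q$ in a common volume $O(\ell^6/(n^2r'))\le n^{-1-\varepsilon/2}$. Apply Lemma 1. □

### 3.2. The random solution associated with a multiplier

Let $h(t)=-t\ln t-(1-t)\ln(1-t)$, and let $H(\zeta)=\sum_jh(\zeta_j)$ for $\zeta\in[0,1]^n$. We use maximum-entropy product distributions, as Barvinok and Hartigan (2010) do for counting integer points.

For $v=\beta\theta$, with $\beta>0$ and $\theta$ a direction, put
$$s_j=v\cdot a_j,\qquad\xi^v_j=\frac1{1+e^{-s_j}},\qquad H_v=H(\xi^v).$$
Let $\mu_v$ be the product distribution on $\{0,1\}^n$ with mean $\xi^v$. For a node $\nu$, let $\xi^{v,\nu}$ be the mean of $\mu_v$ conditioned on $\nu$. It takes the fixed values on the fixed variables and equals $\xi^v$ elsewhere. A coordinatewise calculation gives
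$$-\ln\mu_v(\nu)=H_v-H(\xi^{v,\nu})-v\cdot A(\xi^{v,\nu}-\xi^v).\tag{2}$$
For a single solution $x$, this reads
$$v\cdot A(x-\xi^v)=H_v+\ln\mu_v(x)\le H_v.\tag{3}$$
Strict concavity of $H$ gives, for $\zeta\in[0,1]^n$,
$$v\cdot A\zeta+H(\zeta)\le v\cdot A\xi^v+H_v,\quad\text{with equality only for }\zeta=\xi^v.\tag{4}$$

We call $v$ *balanced* for capacities $\omega'$ if $\ell\le H_v\le d\ell$ and $W\xi^v\le\omega'$, with equality in every row $i$ where $u_i>0$.

**Lemma 3.** *There are constants $\delta\in(0,b/2]$, $\tau$ and $M_0$, depending only on $p,m,b$, such that w.h.p. the following holds. If $v$ is balanced for $\omega'$ and $\max_i|\omega_i'-bn|\le2\delta n$, then $W\xi^v=\omega'$ and $v$ belongs to*
$$\mathcal V=\{\beta\theta:\ \theta\in\Theta,\ n/(M_0\ell)\le\beta\le M_0n/\ell\}.$$

*Proof.* For $a=(c,-w)$ uniform in $Q$, let $\phi_i(\theta)=\mathbb E[w_i\mathbf 1_{\theta\cdot a>0}]$. This function is continuous. By the uniform law of large numbers (Vapnik and Chervonenkis, 1971), $(Wx^\theta)_i/n$ converges to $\phi_i(\theta)$ in probability, uniformly in $\theta$. Also $\|\xi^v-x^\theta\|_1\le H_v\le d\ell$, because $\min(t,1-t)\le h(t)$. The direction of a balanced vector therefore satisfies
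$$\phi_i(\theta)\le b+3\delta,\qquad u_i(b-\phi_i(\theta))\le3\delta\qquad(i=1,\dots,m).\tag{5}$$

Consider (5) with $\delta=0$, so that $\phi_i=b$ whenever $u_i>0$. The case $\lambda=0$ is impossible because then $\phi=0$. The case $u=0$ is impossible because then $\phi_i=1/2$.

Suppose that $u_i=0<u_{i'}$, and let $\pi=\Pr(\theta\cdot a>0)$. Then $\phi_i=\pi/2$. Also $\phi_{i'}<\pi/2$, since $\Pr(\theta\cdot a>0\mid w_{i'})$ is non-increasing and non-constant. This gives the contradiction $b=\phi_{i'}<\phi_i\le b$.

Hence $\lambda\ne0$ and all $u_i>0$. The sets defined by (5) are compact and decrease with $\delta$, so they lie in $\Theta$ for small $\delta$ and $\tau$. It follows that $W\xi^v=\omega'$.

As a function of $|s_j|$, $h(\xi_j^v)$ decreases from $\ln2$ and is integrable. Integrating the upper bound in (1) gives $\ell\le H_v\le O(n/\beta)+\ell/10$, so $\beta=O(n/\ell)$. Each item with $|\theta\cdot a_j|\le1/\beta$ contributes $\Omega(1)$ to $H_v\le d\ell$. The lower bound in (1) then gives $1/\beta=O(\ell/n)$. □

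For $v\in\mathcal V$, (1) shows that $O((1+t)\ell)$ items have $|s_j|\le t$. Hence, uniformly in $L\ge0$,
$$\sum_{j:|s_j|\ge L}\Big(h(\xi_j^v)+(1+s_j^2)\,\xi_j^v(1-\xi_j^v)\Big)=O(e^{-L/4}\ell).\tag{6}$$
Outside $J(\theta)$ we have $|s_j|\ge\ell^2/M_0$. Consequently $\mu_v(X(\theta))=1-o(1)$, and every $x$ with $\mu_v(x)\ge n^{-d}$ lies in $X(\theta)$.

For $1\le\alpha\le d$, define the closed convex set
$$P_\alpha=\{A\zeta:\ \zeta\in[0,1]^n,\ H(\zeta)\ge\alpha\ell\}-\mathbb R^d_+.$$

**Lemma 4.** *Let $z=(y,-\omega')$ be a boundary point of $P_\alpha$, with $\max_i|\omega'_i-bn|\le2\delta n$. Let the direction $\theta$ be an outer normal at $z$. Then some $v=\beta\theta\in\mathcal V$ satisfies*
$$H_v=\alpha\ell,\qquad A\xi^v\ge z,\qquad v\cdot A\xi^v=v\cdot z,\qquad W\xi^v=\omega'.$$

*Proof.* As $\beta$ goes from 0 to infinity, $H_{\beta\theta}$ moves continuously from $n\ln2$ to a limit of at most $\ell/10$, by (1). Choose $\beta$ with $H_v=\alpha\ell$. Take $\zeta$ with $A\zeta\ge z$ and $H(\zeta)\ge\alpha\ell$. Since $A\xi^v\in P_\alpha$, we have $v\cdot A\zeta\ge v\cdot z\ge v\cdot A\xi^v$. By (4), $\zeta=\xi^v$ and these inequalities are equalities. Thus $v$ is balanced, and Lemma 3 applies. □

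## 4. Rounding and counting

### 4.1. Random subset sums

In this subsection $g_1,\dots,g_N$ are independent random vectors in $\mathbb R^q$ whose norms and densities are bounded by a constant $M\ge1$. We write $Gx=\sum_jx_jg_j$. An event holds *with overwhelming probability* if, for every fixed $K$, it fails with probability at most $n^{-K}$ for large $n$, uniformly in the fixed data. Polynomially many such events can be imposed together.

The first lemma uses an affine-independence argument familiar from smoothed analysis (Röglin and Teng, 2009).

**Lemma 5.** *Fix $\eta>0$, a set $S\subseteq\{0,1\}^N$ with $|S|\le n^M$, and a set $\Gamma\subseteq\mathbb R^q$ of positive volume. With overwhelming probability, every $S'\subseteq S$ with $G(x-x')\in\Gamma$ for all $x,x'\in S'$ satisfies*
$$|S'|\le n^\eta(1+|S|\operatorname{vol}\Gamma).$$

*Proof.* We may assume $\operatorname{vol}\Gamma<n^{-\eta}$. Split $S$ into at most $1+2n^{\eta/2}|S|\operatorname{vol}\Gamma$ groups, each of size at most $n^{-\eta/2}/\operatorname{vol}\Gamma$.

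An affine space of dimension $r-1$ contains at most $2^{r-1}$ vertices of the cube. So if $S'$ has $2^r$ points in one group, it has affinely independent points $x^0,\dots,x^r$ there. Their differences have an $r\times r$ minor that is a non-zero integer. Conditioning on the other $g_j$ shows that the vectors $G(x^i-x^0)$ have joint density at most $M^r$. The probability that all $r$ vectors lie in $\Gamma$ for some such tuple is thus at most $|S|(Mn^{-\eta/2})^r$. Take for $r$ a large constant. □

**Lemma 6.** *Fix $\varepsilon>0$ and $k\in\{0,\dots,q\}$, and let $N\le M\ell$. Let $s\in[-M,M]^N$ and $\zeta\in[0,1]^N$ be fixed, with $H(\zeta)\ge(k+\varepsilon)\ell$. With overwhelming probability, for every $t\in\mathbb R^q$ with $|t|\le M\sqrt\ell$ and every linear subspace $E$ of dimension $q-k$, some $x\in\{0,1\}^N$ satisfies*
$$|s\cdot(x-\zeta)|\le\varepsilon\ell,\qquad|G(x-\zeta)-t|\le1,\qquad\operatorname{dist}(G(x-\zeta)-t,E)\le1/n.$$

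The proof is in Appendix A. The closest earlier result is the linear discrepancy theorem of Borst et al. (2023). Like theirs, our proof uses the Fourier method of Hoberg and Rothvoss (2019) and Franks and Saks (2020). We need two additional features: the exact threshold $k\ell$, and a failure probability small enough to treat all $2^N$ sets of free variables.

### 4.2. Nodes that cannot refute a point

**Proposition 1.** *Fix $\varepsilon,R>0$. W.h.p. the following holds for all $v\in\mathcal V$, all nodes $\nu$, all $k\in\{0,\dots,q\}$ and all $z\in\mathbb R^d$. If $\zeta=\xi^{v,\nu}$ satisfies*
$$H(\zeta)\ge(k+\varepsilon)\ell,\qquad|A\zeta-z|\le R\sqrt\ell,\qquad v\cdot(A\zeta-z)\ge\varepsilon\ell,$$
*then $\nu$ does not $k$-refute $z$. In particular, when $k=q$, some $x\in\nu$ has $Ax\ge z$.*

*Proof.* Moving $v$ by $n^{-5}$ changes the three quantities by $o(1)$. After adjusting $\varepsilon$ and $R$, we may therefore take $v=\beta\theta$ in a fixed net of $\mathcal V$ of polynomial size.

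By (6), there is a constant $L$ such that the items outside $I=\{j:|s_j|\le L\}$ carry entropy at most $\varepsilon\ell/2$. We have $I\subseteq J(\theta)$ and $|I|=O(\ell)$, so $I$ has $n^{O(1)}$ subsets. These properties depend only on the numbers $\theta\cdot a_j$, on which we condition. By (I), we may impose the conclusion of Lemma 6, with parameter $\varepsilon/2$, on the data $(g_\theta(a_j),s_j,\xi^v_j)_{j\in F}$. We do so for every net point $v$ and every $F\subseteq I$ of entropy at least $(k+\varepsilon/2)\ell$.

Now let $\nu$, $z$ and $f_0,\dots,f_k\in\mathbb R^d_+$ be given. Round the free coordinates of $\zeta$ outside $I$ independently, preserving their means. By (6) and Chebyshev's inequality, some outcome $\zeta'$ satisfies
$$|A\zeta'-z|=O(\sqrt\ell),\qquad v\cdot(A\zeta'-z)\ge3\varepsilon\ell/4.$$
Its fractional coordinates form one of the sets $F$ above.

Choose a subspace $E\subseteq\theta^\perp$ of dimension $q-k$ on which $f_1,\dots,f_k$ vanish. Let $e$ maximize $f_0\cdot e$ over the unit ball of $E$. Then $f_0\cdot e'\ge0$ for all $e'\in E$ with $|e'-e|\le1$.

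Lemma 6 with $t=e-g_\theta(A\zeta'-z)$ rounds $\zeta'$ to a point $x\in\nu$ such that $v\cdot(Ax-z)\ge\varepsilon\ell/4$ and
$$g_\theta(Ax-z)=e'+e'',\qquad e'\in E,\quad|e'-e|\le1,\quad|e''|\le1/n.$$
Since $\beta\le M_0n/\ell$, we have $\theta\cdot(Ax-z)\ge1/n$. Therefore
$$Ax-z=e'+e''+\big(\theta\cdot(Ax-z)\big)\mathbf 1\ge e',$$
and $f_i\cdot(Ax-z)\ge f_i\cdot e'\ge0$ for all $i$. For the last assertion, take the $q+1$ unit vectors as the $f_i$. □

### 4.3. Solutions that nearly fill the surrogate constraints

For $1\le k\le m$, fix a partition of the dimensions into $k$ non-empty blocks. For $\theta=(\lambda,u)$, let $U_k(\theta)$ be the $k\times m$ matrix whose $i$th row equals $u$ on block $i$ and is zero elsewhere. For $v=\beta\theta$, put
$$S_k(v,\alpha)=\{x:\ \mu_v(x)\ge n^{-\alpha},\ \|U_k(\theta)(Wx-\omega)\|_\infty\le\ell^3/n\}.$$
For $k=0$ the second condition is omitted.

**Proposition 2.** *Fix $\varepsilon>0$. W.h.p. the following holds for all $\omega$, all $k\le m$ and all $\alpha\in[k,d]$. Let $\mathcal V'\subseteq\mathcal V$ consist of vectors with $W\xi^v=\omega$ whose directions form a set of diameter at most $\ell^2/n$. Then*
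$$\Big|\bigcup_{v\in\mathcal V'}S_k(v,\alpha)\Big|\le n^{\alpha-k+\varepsilon}.$$

*Proof.* Fix a maximal $(n\ell^3)^{-1}$-separated subset of $\Theta$. At the cost of a factor $\ell^{O(1)}$, we may assume that all the directions are within $(n\ell^3)^{-1}$ of one of its points $\theta_0$.

Let $x\in S_k(v,\alpha)$ with $v=\beta\theta$, and put $v_0=\beta\theta_0$. Then $|v\cdot a_j-v_0\cdot a_j|=O(\ell^{-4})$. Outside $J(\theta_0)$ both numbers have absolute value $\Omega(\ell^2)$. Hence $x\in X(\theta_0)$, and these coordinates contribute $o(1)$ in total to $\ln\mu_v(x)$ and to $\ln\mu_{v_0}(x)$. The contributions of the other $O(\ell^3)$ coordinates differ by $O(\ell^{-4})$ each. Thus $\mu_{v_0}(x)\ge n^{-\alpha}/2$.

It follows that $x$ lies in the set $S$ of the first $\lfloor2n^\alpha\rfloor$ points of $X(\theta_0)$ in decreasing order of $\theta_0\cdot Ax$. This set is determined by $\lfloor2n^\alpha\rfloor$ and the numbers $\theta_0\cdot a_j$.

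Next, $|Wx-\omega|=|W(x-\xi^v)|=O(\ell^3)$, so $|U_k(\theta_0)(Wx-\omega)|=O(\ell^3/n)$. Two points $x,x'$ of the union also satisfy $|\theta_0\cdot A(x-x')|=O(\ell^6/n)$. Therefore $g_{\theta_0}(A(x-x'))$ belongs to
$$\Gamma=\{g\in\theta_0^\perp:\ |g|\le\ell^4,\ |(0,r)\cdot g|\le\ell^7/n\text{ for each row }r\text{ of }U_k(\theta_0)\}.$$

For $k\ge1$, the vectors $(0,r)$ and $(\lambda_0,0)$ are orthogonal, have norms $\Omega(1)$, and sum to $\theta_0$. The $k$ forms are thus uniformly independent on $\theta_0^\perp$. Hence $\operatorname{vol}\Gamma\le n^{-k}\ell^{O(1)}$, which also holds for $k=0$.

Apply (I) and Lemma 5 with $\eta=\varepsilon/2$. There are polynomially many choices of $\theta_0$, $k$ and $\lfloor2n^\alpha\rfloor$, and neither $S$ nor $\Gamma$ depends on $\omega$. □

## 5. Construction of a small tree

From now on $\omega$ is as in Theorem 1. In this section $k\in\{0,\dots,m\}$ is fixed.

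### 5.1. First part: a dominated region

Let $\Lambda=\{y:z(y)\in P_{q+\varepsilon}\}$. This set contains every $y\le0$, as the point $\zeta=(b/2)\mathbf 1$ shows.

**Lemma 7.** *Every point of $\Lambda$ is strictly dominated by a feasible outcome.*

*Proof.* Raise the point along $\mathbf 1$ until it reaches the boundary, and apply Lemma 4. This shows that it suffices to treat $y=C\xi^v$, where $v=\beta\theta\in\mathcal V$, $H_v=(q+\varepsilon)\ell$ and $W\xi^v=\omega$.

Put $z=A\xi^v$, and choose $t\ge0$ such that $z'=z+t\mathbf 1$ is on the boundary of $P_{q+\varepsilon/2}$. By (3), $\beta t\le H_v$, so $t=o(1)$. Lemma 4 therefore gives a vector $v'$ for $z'$. Inequality (4) for $v'$, with $\zeta=\xi^v$, yields $v'\cdot t\mathbf 1\ge\varepsilon\ell/2$. In particular $t>0$.

Apply Proposition 1, with parameter $\varepsilon/4$ and $k=q$, to $v'$, the whole cube and the point $A\xi^{v'}-\frac t2\mathbf 1$. It gives $x$ with $Ax\ge z+\frac t2\mathbf 1$. □

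### 5.2. Second part: witnesses

Let $\mathcal V_+=\{v\in\mathcal V:H_v=(q+\varepsilon)\ell,\ W\xi^v=\omega\}$. A *witness* is an element of $S_k(v,q+\varepsilon)$ for some $v\in\mathcal V_+$. Witnesses play the role of the good points of Dey et al. (2023).

**Lemma 8.** *If $B_k(\nu)\not\subseteq\Lambda$, then $\nu$ contains a witness.*

*Proof.* Lower a point of $B_k(\nu)\setminus\Lambda$ along $\mathbf 1$. We obtain $y\in B_k(\nu)$ with $z(y)$ on the boundary of $P_{q+\varepsilon}$. Lemma 4 gives $v=\beta\theta\in\mathcal V_+$, with $\theta=(\lambda,u)$ and $v\cdot z(y)=v\cdot A\xi^v$.

If $k=0$, some point of $\operatorname{conv}\nu$ has $v\cdot Ax\ge v\cdot z(y)$, and hence so does some $x\in\nu$. By (3), $x$ is a witness.

If $k\ge1$, some $x\in\nu$ satisfies $U_k(\theta)(\omega-Wx)\ge0$ and $\lambda\cdot(Cx-y)\ge0$. These $k+1$ non-negative numbers sum to $\theta\cdot(Ax-z(y))$. By (3), the sum equals $(H_v+\ln\mu_v(x))/\beta$. Thus $\mu_v(x)\ge n^{-q-\varepsilon}$, and each of the numbers is $O(\ell^2/n)$. □

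**Lemma 9.** *There are $O(n^{e_k+2\varepsilon})$ witnesses. They lie in core cubes $X(\theta_1),\dots,X(\theta_N)$ with $\theta_i\in\Theta$ and $N=O(n^{p-1})$.*

*Proof.* By (4), none of the points $C\xi^v\in[0,n]^p$, $v\in\mathcal V_+$, strictly dominates another. So on each diagonal line of half-open unit grid cubes, they meet at most one cube. They therefore meet $O(n^{p-1})$ cubes in total.

If $C\xi^v$ and $C\xi^{v'}$ lie in the same cube, then $|A(x^\theta-x^{\theta'})|=O(\ell)$, because $\|\xi^v-x^\theta\|_1\le H_v$. Lemma 2(i) gives $|\theta-\theta'|=O(\ell/n)$. By Proposition 2, each cube accounts for at most $n^{q-k+2\varepsilon}$ witnesses.

Choose one direction $\theta_i$ for each cube. A witness for $v=\beta\theta$ differs from $x^\theta$ only where $|s_j|\le d\ell$, and there $|\theta\cdot a_j|=O(\ell^2/n)$. It therefore lies in the corresponding $X(\theta_i)$. □

### 5.3. Third part: the branching order

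*Proof of the upper bounds in Theorem 1.* Branch on a node exactly when it contains a witness and has a free variable. A leaf without a witness satisfies $B_k(\nu)\subseteq\Lambda\subseteq D$, by Lemmas 7 and 8. For a leaf $\{x\}$, the bound set is $Cx-\mathbb R^p_+$ if $x$ is feasible, and is empty otherwise. We thus obtain a $k$-tree for every choice of branching variables.

To choose them, form a set $I$ by taking each item independently with probability $n^{-\varepsilon}$. With positive probability it has both of the following properties.

(a) $\sum_{i\le N}2^{|I\cap J(\theta_i)|}\le4N$.

(b) Whenever $|\theta_i-\theta_{i'}|\ge n^{2\varepsilon-1}$, the cubes $X(\theta_i)$ and $X(\theta_{i'})$ fix some variable of $I$ to different values.

Indeed, the sum in (a) has expectation $(1+o(1))N$. For each pair in (b), Lemma 2(i) gives $\Omega(n^{2\varepsilon})$ variables fixed differently, and $I$ misses them all with probability $\exp(-\Omega(n^\varepsilon))$.

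First branch on the variables of $I$ in a fixed order. By (a), at most $4N$ nodes at each depth contain a witness. This costs $O(nN)$ branchings.

Let $\nu$ be a node containing a witness at the end of this phase, and let $X(\theta_i)$ meet $\nu$. By (b), every other cube $X(\theta_{i'})$ that meets $\nu$ has $|\theta_i-\theta_{i'}|<n^{2\varepsilon-1}$. So all witnesses in $\nu$ agree outside
$$F_\nu=\{j:|\theta_i\cdot a_j|\le2d\,n^{2\varepsilon-1}\},$$
and $|F_\nu|=O(n^{2\varepsilon})$ by (1). Branch next on the free variables outside $F_\nu$. Each time only one child contains a witness, so this also costs $O(nN)$ branchings in total.

Finally, branch on the free variables of $F_\nu$. Each witness lies in $O(n^{2\varepsilon})$ nodes of this phase. The total number of branchings is $O(n^p+n^{e_k+4\varepsilon})$, and $e_k\ge p$ because $p\ge2$. As $\varepsilon$ is arbitrary, the bound on $T_k$ follows.

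It remains to show $|Y_N|\le T_m$. Suppose that a leaf of an $m$-tree contains feasible solutions with distinct nondominated outcomes $y$ and $y'$. Then the segment $[y,y']$ lies in $D$. As $Y$ is finite, one $y''\in Y$ dominates points $y+t(y'-y)$ with $t>0$ arbitrarily small. Hence $y''\ge y$, so $y''=y$ and $y'\le y$, a contradiction. □

**Remark 2.** The construction does not use $Y_N$. By Lemmas 7 and 8, every efficient solution appears as a leaf consisting of that solution alone. With an arbitrary branching order, each witness lies in at most $n$ branched nodes, so the tree still has $O(n^{e_k+1+2\varepsilon})$ leaves.

**Remark 3.** Lemma 8 uses only the pairs $(\lambda,u)$ that come from $\mathcal V_+$, and these are determined at the root. If single solutions are tested directly, the exponent $e_k$ is therefore attained without optimizing the multipliers again at the nodes.

## 6. Lower bounds

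### 6.1. Separate regions of the objective space

**Lemma 10.** *For $1\le\alpha\le d$ there is a set $\mathcal F_\alpha\subseteq\mathcal V$ of $\Omega(n^{(p-1)(1-\varepsilon)})$ vectors such that each $v=\beta\theta\in\mathcal F_\alpha$ has the following properties.*

*(i) $H_v=\alpha\ell$, $W\xi^v=\omega$, and every coordinate of $\theta$ is $\Omega(1)$.*

*(ii) There is a set $Z(v)$ of $\ell^{O(1)}$ solutions such that every node meeting both $X(\theta)$ and the core cube of another member of $\mathcal F_\alpha$ contains a point of $Z(v)$.*

*Proof.* Let $\bar\lambda$ range over a grid of mesh $n^{\varepsilon-1}$ in $\{\bar\lambda:\sum_i\bar\lambda_i=1,\ \bar\lambda_i\ge1/(2p)\}$. Let $y^*$ maximize $\bar\lambda\cdot y$ subject to $z(y)\in P_\alpha$. Separate $P_\alpha$ from the open convex set
$$\{(y,w):\ \bar\lambda\cdot y>\bar\lambda\cdot y^*,\ w_i>-\omega_i\text{ for all }i\}.$$
This gives an outer normal $\theta=(t\bar\lambda,u)$ at $z(y^*)$. Lemma 4 supplies $v=\beta\theta\in\mathcal V$, so $t\ge\tau$ and (i) holds.

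The map $\theta\mapsto\lambda/\|\lambda\|_1$ is Lipschitz on $\Theta$. The directions obtained are therefore at mutual distance $\Omega(n^{\varepsilon-1})$.

Suppose that a node contains $x\in X(\theta)$ and $x'\in X(\theta')$. It then contains the solution equal to $x'$ on $J(\theta)$ and to $x^\theta$ elsewhere. By Lemma 2(ii), $x'$ differs from $x^{\theta'}$ in $O(1)$ coordinates of $J(\theta)$. Half-spaces through the origin cut at most $(|J(\theta)|+1)^d$ different subsets out of the core (Sauer, 1972). So only $\ell^{O(1)}$ solutions arise in this way, over all $\theta'$. □

For $v\in\mathcal F_\alpha$, put
$$\Delta(v)=\{y:\ |y-C\xi^v|\le1,\ v\cdot(A\xi^v-z(y))=\varepsilon\ell\}.$$
This is a $(p-1)$-dimensional ball of radius $1-o(1)$.

**Lemma 11.** *(i) If $v\in\mathcal F_{q-2\varepsilon}$, then $\Delta(v)\not\subseteq D$.*

*(ii) If $v=\beta\theta\in\mathcal F_{q+\varepsilon}$, then $X(\theta)$ contains at least $n^{p-1}/\ell^{O(1)}$ efficient solutions.*

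*Proof.* Let $v\in\mathcal F_\alpha$, $y\in\Delta(v)$ and $Ax\ge z(y)$. By (3),
$$0\le v\cdot(Ax-z(y))=(\alpha+\varepsilon)\ell+\ln\mu_v(x).$$
Every coordinate of $v$ is $\Omega(n/\ell)$, so $|Ax-z(y)|=O(\ell^2/n)$. Hence $x\in S_m(v,\alpha+\varepsilon)$, and $Cx$ dominates a part of $\Delta(v)$ of measure $O((\ell^2/n)^{p-1})$.

(i) Proposition 2 with parameter $\varepsilon/2$ gives $|S_m(v,q-\varepsilon)|\le n^{p-1-\varepsilon/2}$. Thus $\Delta(v)\cap D$ has measure $o(1)$.

(ii) Proposition 1, applied to the whole cube with $k=q$, gives $\Delta(v)\subseteq D$. Every point of $\Delta(v)$ is then weakly dominated by the outcome of an efficient solution, and this solution lies in $S_m(v,q+2\varepsilon)\subseteq X(\theta)$. Comparing measures gives the bound. □

### 6.2. Size of a certificate

*Proof of Theorem 2.* Let $\mathcal L$ be a $k$-certificate and let $v=\beta\theta\in\mathcal F_{q-2\varepsilon}$. By Lemma 11 there is $y\in\Delta(v)\setminus D$. Let $\mathcal P\subseteq\mathcal L$ be a partition of the cube into nodes that $k$-refute $z(y)$.

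Draw $x$ from $\mu_v$, let $\nu\in\mathcal P$ be the node containing it, and put $\zeta=\xi^{v,\nu}=\mathbb E[x\mid\nu]$. By Jensen's inequality and (6),
$$\mathbb E|A(\zeta-\xi^v)|^2+\mathbb E\big(v\cdot A(\zeta-\xi^v)\big)^2=O(\ell).$$
So with probability at least $3/4$ both deviations are $O(\sqrt\ell)$. Call such a node *central*.

A central node satisfies $|A\zeta-z(y)|=O(\sqrt\ell)$ and $v\cdot(A\zeta-z(y))\ge\varepsilon\ell/2$. Since it $k$-refutes $z(y)$, Proposition 1 forces $H(\zeta)<(k+\varepsilon/2)\ell$. Identity (2) then gives
$$\mu_v(\nu)\le n^{-(q-k-3\varepsilon)}.$$

As $\mu_v(X(\theta))=1-o(1)$, the central nodes that meet $X(\theta)$ have total mass at least $1/2$. There are thus at least $\frac12n^{q-k-3\varepsilon}$ of them. They are disjoint, so at most $\ell^{O(1)}$ of them contain a point of $Z(v)$. This loss is negligible because $q-k\ge1$.

By Lemma 10(ii), the remaining nodes are not counted for any other member of $\mathcal F_{q-2\varepsilon}$. Summing over $v$ gives
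$$|\mathcal L|=\Omega\big(n^{(p-1)(1-\varepsilon)+q-k-3\varepsilon}\big)=\Omega\big(n^{e_k-(p+2)\varepsilon}\big).$$
As $\varepsilon$ is arbitrary, the theorem follows. □

*Proof of the lower bounds in Theorem 1.* Since $m\le q-1$, Theorem 2 gives the bound on $T_k$.

Apply Lemma 10(ii) to nodes consisting of one solution. It shows that, for each $v\in\mathcal F_{q+\varepsilon}$, all but $\ell^{O(1)}$ of the solutions in Lemma 11(ii) are counted for no other member. Almost surely, distinct solutions have distinct outcomes. Hence $|Y_N|\ge n^{2(p-1)-p\varepsilon}$, and $\varepsilon$ is arbitrary. □

## 7. Conclusion and open questions

On the random instances considered, the OCSUB reduces the smallest tree by a factor $n^{1+o(1)}$ compared with the linear relaxation. It remains a factor $n^{m-1+o(1)}$ away from the convex hull. Multipliers determined at the root already achieve this gain, and no search for multipliers at the nodes improves the exponent.

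The results count nodes and do not measure the time spent on each bound set. They also concern real coefficients. Integer coefficients from a small fixed range, as in the original benchmark, are not covered.

Cerqueus et al. (2015) also define a non-convex optimal surrogate upper bound set (OSUB), by omitting the convex hull from $B_1$. A node whose OSUB excludes $y$ refutes $z(y)$ with $p$ objective inequalities and one surrogate constraint. For $m\ge2$, Theorem 2 with $k=p$ and Theorem 1 with $k=1$ therefore place the smallest OSUB tree between $n^{p+m-2-o(1)}$ and $n^{2p+m-3+o(1)}$. Its exact exponent remains open.

## Appendix A. Proof of Lemma 6

Fix $K$. Constants may depend on $K$, and we show that each step fails with probability at most $n^{-K}$.

Let $\Pi$ be a centred box with $q-k$ sides of length $1/(2q)$ along $E$ and $k$ sides of length $1/(2qn)$ orthogonal to $E$. Its volume is of order $n^{-k}$. Nets of mesh $n^{-2}$ for $t$ and $E$ have polynomial size. So it suffices to fix $t$ and $E$, and to find $x$ with $G(x-\zeta)\in t+\Pi$ and $|s\cdot(x-\zeta)|\le\varepsilon\ell$.

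Since $H(\zeta)\ge\varepsilon\ell$ and $N\le M\ell$, there is a constant $\sigma>0$ such that at least $\sigma\ell$ indices have $\zeta_j\in[\sigma,1-\sigma]$. Among them choose disjoint sets $I_2$ and $I_3$ with
$$|I_2|=\lfloor\min(\sigma/2,\varepsilon/(4M))\,\ell\rfloor,\qquad|I_3|=r.$$
The constant $r$ is chosen in Step 4. The set $I_1$ of all other indices has entropy $H_1\ge(k+\varepsilon/2)\ell$.

Put $V_i=\sum_{j\in I_i}(x_j-\zeta_j)g_j$. In Steps 1 to 3 the $x_j$ are independent Bernoulli variables with means $\zeta_j$, and the laws of the $V_i$ are taken for given $g_j$.

*Step 1: the items of $I_2$ smooth the distribution.* We claim that, for some constant $\kappa\in(0,1]$, the characteristic function $\chi$ of $V_2$ satisfies
$$|\chi(f)|\le n^{-\kappa\min(|f|^2,1)}\qquad\text{for all }|f|\le n^{q+2}.\tag{7}$$
The factor of $\chi$ due to item $j$ has modulus at most $\exp(-\Omega(\operatorname{dist}(f\cdot g_j,2\pi\mathbb Z)^2))$.

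For fixed $f$ with $|f|\ge1/M$, the variable $f\cdot g_j$ has density $O(1/|f|)$ on $[-M|f|,M|f|]$. So it is within $2\gamma$ of $2\pi\mathbb Z$ with probability $O(\gamma)$. This happens for at least half of $I_2$ with probability at most $2^{|I_2|}O(\gamma)^{|I_2|/2}$. A small constant $\gamma$ makes this smaller than any prescribed power of $1/n$.

Take a union bound over a $(\gamma/M)$-net of $\{1/M\le|f|\le n^{q+2}\}$. For every $f$ in this range, at least half of the indices then have $\operatorname{dist}(f\cdot g_j,2\pi\mathbb Z)\ge\gamma$. For $|f|\le1/M$ the distance equals $|f\cdot g_j|$, so by scaling it is at least $\gamma M|f|$ for half of the indices. This proves (7). Letting $f\to0$ shows that the covariance matrix of $V_2$ has eigenvalues $\Omega(\ell)$. They are also $O(\ell)$.

*Step 2: the items of $I_1$ spread the distribution.* Let $S$ be the set of $x\in\{0,1\}^{I_1}$ with
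$$|\ln\Pr(x)+H_1|\le\ell^{2/3},\qquad\Big|\sum_{j\in I_1}s_j(x_j-\zeta_j)\Big|\le\ell^{2/3}.$$
This set does not depend on the $g_j$, and $|S|\le e^{H_1+\ell^{2/3}}$. By Chebyshev's inequality there is a constant $M'$ such that the event $\mathcal E=\{x\in S,\ |V_1|\le M'\sqrt\ell\}$ has probability at least $1/2$, whatever the $g_j$. From now on we condition on $\mathcal E$.

Let $V_0$ be independent and uniform in $\Pi$, and let $\psi_1$ be the density of $V_0+V_1$. Lemma 5 with $\Gamma=2\Pi$ and $\eta=\kappa/2$ gives
$$\sup\psi_1\le\frac{2e^{-H_1+\ell^{2/3}}}{\operatorname{vol}\Pi}\;n^{\kappa/2}\big(1+2^q|S|\operatorname{vol}\Pi\big)\le n^\kappa.$$
The last inequality uses $H_1\ge k\ell$. By Plancherel's identity, $\int|\hat\psi_1|^2=O(n^\kappa)$.

*Step 3: almost every target is reached.* Let $\psi$ be the density of $V_0+V_1+V_2$, so that $\hat\psi=\hat\psi_1\chi$. Let $\psi^\flat$ be the inverse Fourier transform of $\hat\psi$ restricted to $|f|\le1$.

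The characteristic function of $V_0$ is a product of sinc functions, and the sides of $\Pi$ are $\Omega(1/n)$. Its squared modulus therefore has integral $O(n^{q+1}/n^{q+2})$ over $|f|>n^{q+2}$. Together with (7), this gives
$$\|\psi-\psi^\flat\|_2^2=O(n^\kappa n^{-2\kappa})+O(n^{-1})=O(n^{-\kappa}).\tag{8}$$

Replace $V_2$ by a centred Gaussian vector with the same covariance, and let $\chi^*$ and $\psi^*$ be the resulting versions of $\chi$ and $\psi$. For $|f|\le\ell^{-1/2}\ln\ell$, comparing the factors gives $|\chi-\chi^*|=O(\ell|f|^3)$. Beyond this radius, both $|\chi|\mathbf 1_{|f|\le1}$ and $|\chi^*|$ are at most $e^{-\Omega(\ell|f|^2)}$. Since $|\hat\psi_1|\le1$, Fourier inversion gives
$$\sup|\psi^\flat-\psi^*|=o(\ell^{-q/2}).$$

We have $|V_0+V_1|=O(\sqrt\ell)$. Hence $\psi^*=\Omega(\ell^{-q/2})$ on the centred ball of radius $2M\sqrt\ell$, and the same holds for $\psi^\flat$. Let $\mathcal U$ be the set of points of this ball that lie in none of the boxes $V_1+V_2+\Pi$ allowed by $\mathcal E$. As $\psi$ vanishes on $\mathcal U$, (8) gives
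$$\operatorname{vol}\mathcal U=O(\ell^qn^{-\kappa})\le n^{-\kappa/2}.$$

*Step 4: the items of $I_3$ move the target out of $\mathcal U$.* The set $\mathcal U$ is independent of the $g_j$ with $j\in I_3$. Selecting exactly one item $i$ of $I_3$ gives
$$V_3^{(i)}=g_i-\sum_{j\in I_3}\zeta_jg_j.$$
The $r\times r$ matrix of this transformation has determinant $1-\sum_{j\in I_3}\zeta_j$, whose absolute value is at least 1 when $r\ge2/\sigma$. The $r$ vectors $V_3^{(i)}$ then have joint density at most $M^r$.

Consequently, all the points $t-V_3^{(i)}$ lie in $\mathcal U$ with probability at most $(Mn^{-\kappa/2})^r$. Since $\kappa$ does not depend on $r$, this is at most $n^{-K}$ for a large constant $r$.

These points all lie in the ball of radius $2M\sqrt\ell$. So one of them lies in a box $V_1+V_2+\Pi$ allowed by $\mathcal E$. The corresponding $x$ satisfies $G(x-\zeta)\in t+\Pi$, and
$$|s\cdot(x-\zeta)|\le\ell^{2/3}+M(|I_2|+r)\le\varepsilon\ell.\qquad\square$$
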